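# An almost linear strongly polynomial algorithm for minimum linear cost flows on networks of bounded treewidth, with quadratic and planar extensions

Claude

*Autonomous unpublished manuscript*

We give a deterministic strongly polynomial algorithm that solves the minimum cost flow problem with linear costs in $m^{1+o(1)}$ operations on $m$-arc networks of any fixed treewidth. Supplies, capacities and costs are arbitrary. On the same networks, rational and integer flows of minimum separable convex quadratic cost are found in $m^{2+o(1)}$ operations, with the floor operation allowed in the integer case. For linear costs on planar networks we obtain the strongly polynomial bound $m^{17/9+o(1)}$.

*Key words*: Minimum cost flows, quadratic costs, strongly polynomial algorithms, treewidth, planar graphs.

## 1. Introduction

Our starting point is Tamir's algorithm for convex quadratic cost flows on two-terminal series-parallel networks [26]. It builds the optimal cost, as a function of the flow value, along the decomposition tree. Its running time is at most quadratic and does not depend on the numerical data. Series-parallel graphs have treewidth at most two, so it is natural to ask whether small separators always lead to fast strongly polynomial algorithms. The parametric method cannot show this. The networks in [9] have treewidth at most three, and their parametric functions have exponentially many breakpoints, even with linear costs.

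Let $G=(V,E)$ be a connected loopless directed multigraph with $n$ nodes, $m$ arcs and node arc incidence matrix $A$. Given supplies $b$, bounds $l\le u$, and coefficients $c$ and $d\ge 0$, all rational, we consider

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{e\in E} f_e(x_e),\qquad f_e(t)=d_et^2+c_et,\\
\text{subject to}\quad & Ax=b,\quad l\le x\le u.
\end{aligned}\tag{1.1}
$$

We assume that (1.1) is feasible. It is *linear* if $d=0$. In the *discrete* problem $b,l,u$ are integer and $x$ must be integer. Without this requirement we speak of the *rational* problem.

We count comparisons and the operations $+,-,*,/$ on rational numbers, together with ordinary operations on $O(\log m)$-bit words. An algorithm is strongly polynomial if this count is polynomial in $m$ and all intermediate numbers have length polynomial in the input length. A number of absolute value at most $K$ can be rounded by binary search in $O(\log K)$ operations. The unrestricted floor operation is used only for the discrete quadratic problem in Section 5, where it cannot be avoided [26, Remark 2.1].

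Tardos [27] gave the first strongly polynomial algorithm for the linear problem. Orlin's algorithm [23] takes $O(m\log n\,(m+n\log n))$ operations. Nearly linear strongly polynomial bounds are known for two-terminal series-parallel networks [3] and for outerplanar networks [18]. To our knowledge, no subquadratic one was known for all networks of treewidth three, or for all planar networks. The fast algorithms for planar graphs [10], bounded treewidth [11] and general graphs [4, 6] have running times that grow with the lengths of the numbers.

For quadratic costs on general graphs, Végh [28] obtained the strongly polynomial bound $O(m^4\log m)$. The scaling method of Minoux [22] solves the discrete problem in $m^{O(1)}\log U$ operations, where $U\ge2$ is an upper bound on $\sum_e(u_e-l_e)$.

We prove the following bounds, all by deterministic algorithms.

1. For fixed treewidth, the linear problem is solvable in $m^{1+o(1)}$ operations (Theorem 4.2). This exponent is optimal.
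2. For fixed treewidth, the rational quadratic problem is solvable in $m^{2+o(1)}$ operations. So is the discrete one, if floors are allowed (Theorem 5.2). The discrete problem is also solvable in $m^{1+o(1)}(\log U)^{O(1)}$ operations, whatever the costs (Theorem 3.3).
3. For planar graphs, the linear problem is solvable in $m^{17/9+o(1)}$ operations (Theorem 6.2).

As in [23, 27], we solve a perturbed problem and use its solution to delete or contract arcs. An individual step of this kind may remove only one arc, because the data may be spread over many orders of magnitude. We instead keep the $s$ largest data exactly and suppress the others. The resulting problem can be represented on a network of size $O(s)$ and solved recursively. One correction at low precision then simplifies about $s$ arcs at once. We use this recursion twice, first for costs and then for supplies. Shrinking a network to the part that matters at the current scale is an idea from the maximum flow algorithms in [24, 8].

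Section 2 collects the tools. Sections 3 and 4 contain the two recursions. Section 5 treats quadratic costs, Section 6 treats planar graphs, and Section 7 lists open questions.

## 2. Proximity and the replacement of subnetworks

A *potential* is a vector $\pi$ indexed by the nodes, and $A'\pi$ is its *tension*. A feasible flow $x$ is optimal if and only if, for some $\pi$, each $x_e$ minimizes $f_e(t)-(A'\pi)_et$ over the *range* $[l_e,u_e]$. The same holds for the discrete problem with $t$ integer. We call $(x,\pi)$ an *optimal pair*.

A cycle may traverse arcs in either direction. We identify it with its $\{0,\pm1\}$ vector $\chi$, and call $c'\chi$ its cost.

We use the following known results.

**Fact 1** [4]. A linear problem with integer supplies and bounds of absolute value at most $U$, and integer costs of absolute value at most $C$, where $U,C\ge2$, can be solved in integers deterministically in time $m^{1+o(1)}\log U\log C$.

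**Fact 2.** On graphs of bounded treewidth, $O(m)$ operations suffice to find a feasible flow [15], and to find shortest paths when there is no negative directed cycle [5]. On planar graphs both tasks take $O(m\log^3m)$ operations [13, 21]. These algorithms are strongly polynomial.

By Fact 2, an optimal flow can be completed to an optimal pair by shortest paths in its residual graph. For linear costs we can also go back. Given an optimal potential, any feasible flow that satisfies complementary slackness is optimal.

The next lemma is standard. Part (b) is from [14, 16].

**Lemma 2.1.** *Let the costs be separable and convex.*

(a) *Let $x$ be optimal for the supplies $b$. If the problem with supplies $\tilde b$ has an optimal flow, it has one with $\|\tilde x-x\|_\infty\le\frac12\|\tilde b-b\|_1$. Infinite bounds are allowed here.*

(b) *Suppose that the bounds are finite, not necessarily integer, and that an integer feasible flow exists. Then every rational optimum is within $m$ of an integer optimum in each coordinate, and conversely.*

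**Proof.** If $w$ lies coordinatewise between $0$ and $\tilde x-x$, then $x+w$ and $\tilde x-w$ lie between $x$ and $\tilde x$. By convexity,

$$f(x+w)+f(\tilde x-w)\le f(x)+f(\tilde x).\tag{2.1}$$

For (a), take any optimal $\tilde x$ and decompose $\tilde x-x$ conformally, that is, without cancellation, into paths and cycles. Let $w$ be the sum of the cycles. By (2.1), $\tilde x-w$ is optimal. The paths have total value $\frac12\|\tilde b-b\|_1$.

For (b), fix an optimum of one kind and take an optimum of the other kind that is nearest in the 1-norm. Their difference decomposes conformally into at most $m$ cycles. If a cycle $\chi$ had coefficient at least one, (2.1) with $w=\chi$ would give a nearer optimum. □

Now fix a bound $k\ge2$ on the treewidth, and put $a=k+1$ and $g=2^{2^{2a}}$. Constants and $o(1)$ terms may depend on $k$.

A *frame* for a graph is a tree decomposition $T$ with the following properties:

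- The tree has maximum degree at most three.
- Each bag has at most $g$ nodes, and adjacent bags share at most $a$ nodes.
- Each arc is assigned to one bag containing its ends, and no bag is assigned more than $g^2$ arcs.

The *size* of a frame is its number of bags. By [2], a graph of treewidth at most $k$ receives a frame of size $O(m)$ in linear time, after bags are duplicated as necessary.

A frame remains a frame when arcs are deleted, or when arcs are contracted and loops discarded. For contraction, note that a connected node set meeting two adjacent bags contains a node common to both.

If some bags are marked, call the components of the rest of $T$ *clusters*. The *boundary* of a cluster consists of its nodes that also lie in a marked bag. Its other nodes are *interior*, and they meet only arcs of that cluster.

**Lemma 2.2.** *Given $s\ge1$ marked bags, we can mark at most $s$ more in linear time so that every cluster has at most $2a$ boundary nodes. Replace each cluster by a network on its boundary and possibly some new nodes, with at most $g$ nodes and $g^2$ arcs in all. Then the resulting graph has a frame of size at most $8s$.*

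**Proof.** Root $T$ and close the marked set under lowest common ancestors. There are then at most $2s$ marked bags and at most $6s$ clusters. Each cluster is adjacent to at most two marked bags, and its boundary is the union of the corresponding bag intersections.

Replace each cluster by one bag holding its new network. The intersections of adjacent bags are unchanged. □

Both recursions are timed by the next lemma. For an initial frame of size $N_0$, put
$$r=16\cdot2^{\lceil\sqrt{\log_2N_0}\rceil}.$$

**Lemma 2.3.** *Suppose that on a frame of size $N\ge r$ an algorithm performs $O(r\log N_0)$ rounds. Each round consists of one recursive call on a frame of size at most $8\lceil N/r\rceil$ and at most $N\varphi$ other operations. Suppose also that frames of size $N<r$ take at most $r^{O(1)}\varphi$ operations. Then the total is $N_0^{1+o(1)}\varphi$.*

**Proof.** A recursive call has size at most $16N/r$, so the depth is $O(\sqrt{\log N_0})$. The total size of the calls grows by a factor $O(\log N_0)$ per level. Hence the total size of all calls is
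$$N_0\,2^{O(\sqrt{\log N_0}\,\log\log N_0)}.$$
Each unit of size accounts for at most $r^{O(1)}\varphi$ operations. □

## 3. Solving the discrete problem independently of the costs

In this section we consider the discrete problem with $\sum_e(u_e-l_e)\le U$. After a translation, all bounds lie in $[-U,U]$. The *increments* of arc $e$ are the numbers

$$f_e(t+1)-f_e(t)=c_e+d_e(2t+1),\qquad l_e\le t<u_e,\quad t\text{ integer}.$$

If $c_e$ and $d_e$ each change by at most $\delta$, the increments change by at most $2U\delta$.

Small integer coefficients are handled by iterative refinement, in the spirit of [1].

**Lemma 3.1.** *If $c$ and $d$ are integer vectors with entries of absolute value at most $C$, the discrete problem is solvable in $m^{1+o(1)}(\log CU)^{O(1)}$ operations.*

**Proof.** Start with a feasible integer flow $x$, and put $h_e(y)=f_e(x_e+y)-f_e(x_e)$. Let $\hat h_e\ge h_e$ interpolate $h_e$ linearly at the ends of its range and at those of $0,\pm1,\pm2,\pm4,\dots$ that lie in the range.

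Minimizing $\hat h=\sum_e\hat h_e$ over circulations is a linear problem with $O(m\log U)$ arcs and integer costs $O(CU)$. By Fact 1 we find an integer minimizer $\hat y$.

For an integer $y\ge1$ in the range, let $p$ be the largest power of two with $p\le y$. Then $y/2\le p$, and convexity gives

$$\hat h_e(y/2)\le\frac y2\cdot\frac{h_e(p)}p\le\frac12h_e(y).$$

The case $y\le-1$ is symmetric. Thus, if $x+y^*$ is optimal,
$$h(\hat y)\le\hat h(\hat y)\le\hat h(y^*/2)\le\tfrac12h(y^*).$$
So replacing $x$ by $x+\hat y$ at least halves the optimality gap. The gap is an integer, initially $O(mCU^2)$. It vanishes after $O(\log mCU)$ repetitions. □

We say that an arc is *simplified* when it is deleted with a known flow, or when its coefficient $d_e$ changes from positive to zero. The next lemma is a convex form of the argument in [27].

**Lemma 3.2.** *Let $(\tilde x,\pi)$ be an optimal pair for separable convex quadratic costs $\tilde f$ whose increments differ from those of $f$ by at most $\eta$. In $O(m\log U)$ operations we can transform the problem for $f$ into an equivalent one with*

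$$d_e,\ |c_e|\le4nU\eta\quad\text{for every arc }e.$$

*The transformation only subtracts a tension from $c$, narrows ranges, and simplifies arcs.*

**Proof.** Let $\tau=A'\pi$. Call the step $[t,t+1]$ of arc $e$ *cheap* if
$$|\tilde f_e(t+1)-\tilde f_e(t)-\tau_e|\le n\eta.$$
We claim that if $x$ is optimal for $f$, all steps between $\tilde x_e$ and $x_e$ are cheap.

Suppose that $x_e\ne\tilde x_e$, and take a cycle $\chi$ through $e$ that conforms to $x-\tilde x$. The flow $x-\chi$ is feasible, so $f(x)\le f(x-\chi)$. Since $\tau'\chi=0$,

$$\sum_{j:\chi_j\ne0}\big(\tilde f_j(x_j)-\tilde f_j(x_j-\chi_j)-\tau_j\chi_j\big)\le n\eta.$$

Each term is nonnegative, because $\tilde x_j$ minimizes the convex function $\tilde f_j(t)-\tau_jt$. Hence the last step from $\tilde x_e$ to $x_e$ is cheap. By convexity so are the earlier ones, which proves the claim.

Subtract $\tau$ from $c$. This changes the objective by a constant. Narrow each range to the interval formed by $\tilde x_e$ and the cheap steps. If this interval is a point, delete the arc and adjust $b$. If it has length one, replace $f_e$ by the linear function with the same increment.

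All remaining increments have absolute value at most $(n+1)\eta\le2n\eta$. An arc with $d_e>0$ has two increments that differ by $2d_e$, so $d_e\le2n\eta$. Therefore $|c_e|\le2n\eta+(2U-1)d_e\le4nU\eta$. □

We now identify the parts of the network that contain the largest costs. Let $T$ be a frame of size $N$. Define its *pieces* by centroid decomposition: $T$ is a piece, and the components left after removing a centroid from a piece are its children. There are $N$ pieces, on at most $1+\log_2N$ levels.

For each piece $K$, choose a spanning forest of its arcs and a potential $\pi^K$ whose tension equals $c$ on that forest. For another arc $e$ of $K$, the number $c_e-(A'\pi^K)_e$ is the cost of its fundamental cycle. Define

$$\omega(K)=\max_{L\subseteq K}\ \max_{e\text{ in }L}\ \max\{d_e,\ |c_e-(A'\pi^L)_e|\},$$

where $L$ ranges over pieces and an empty maximum is zero. All these values are found in $O(N\log N)$ operations.

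If $\omega(K)>0$, then $K$ contains a *witness*. This is an arc with $d_e=\omega(K)$, or a cycle whose cost has absolute value $\omega(K)$.

**Algorithm 1.**

If $N<r$, use the algorithm in [22]. Otherwise put $s=\lceil N/r\rceil$ and repeat the following round.

*Step 0.* Translate by a feasible integer flow, so that $b=0$ and $l\le0\le u$.

*Step 1.* Select the $s$ pieces with largest $\omega$, breaking ties in favor of ancestors. Let $\beta$ be the least selected value. Mark the centroids of the selected pieces. Each component $K$ of the rest of $T$ is an unselected piece. On the arcs of $K$ put $f^1_e(t)=(A'\pi^K)_e\,t$. On the arcs of the marked bags put $f^1_e=f_e$.

*Step 2.* Find an optimal pair for $f^1$ by one recursive call, as described below. If $\beta=0$, return its flow, undoing the earlier transformations. Otherwise apply Lemma 3.2 with $\eta=2U\beta$.

*Step 3.* Put $\delta=\beta/(9n^2U^2)$, where $n$ is the number of nodes at the start of the round. Round the current coefficients down to multiples of $\delta$. Find an optimal pair for the rounded costs by Lemma 3.1 and Fact 2. Apply Lemma 3.2 to the unrounded problem with $\eta=2U\delta$.

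For Step 2 we use the mimicking networks of [15]. Enlarge the marked set as in Lemma 2.2, and consider a cluster with boundary $Z$. For a set $X$ of its nodes, put

$$\operatorname{cap}(X)=\sum_{e\text{ leaves }X}u_e-\sum_{e\text{ enters }X}l_e,$$

where only arcs of the cluster are counted. Let $y$ be an integer vector on $Z$ with sum zero. By the max-flow min-cut theorem, $y$ is the net outflow of a feasible integer flow in the cluster, with conservation at interior nodes, if and only if

$$y(S)\le\min\{\operatorname{cap}(X):X\cap Z=S\}\quad\text{for all }S\subseteq Z.\tag{3.1}$$

Using Fact 1, find one minimizing set for each $S$. Identify nodes that belong to exactly the same chosen sets, discard loops, and merge parallel arcs by adding their bounds. Boundary nodes remain distinct, and at most $2^{2^{|Z|}}\le g$ nodes are left.

The chosen cuts survive and no new cuts are created, so (3.1) is unchanged. The total length of the ranges does not increase.

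The cluster lies in one component $K$ of Step 1. Hence the $f^1$-cost of a flow in it is $\sum_{v\in Z}\pi^K_vy_v$. Give the new network the linear costs defined by the tension of a potential that equals $\pi^K$ on $Z$ and zero elsewhere. It then has the same cost for every $y$.

By Lemma 2.2, replacing all clusters gives an equivalent problem with a frame of size at most $8s$. We solve it recursively, recover a flow in each cluster by Fact 1, and obtain a potential by Fact 2.

**Theorem 3.3.** *On graphs of fixed treewidth, the discrete problem (1.1) with $\sum_e(u_e-l_e)\le U$ is solvable in $m^{1+o(1)}(\log U)^{O(1)}$ operations, independently of $c$ and $d$. All intermediate numbers have polynomial length.*

**Proof.** Unselected pieces have $\omega\le\beta$, so the coefficients of $f$ and $f^1$ differ by at most $\beta$. This justifies Step 2, including the case $\beta=0$.

After Step 2 all coefficients have absolute value at most $8nU^2\beta$. Hence the rounded coefficients in Step 3, divided by $\delta$, are integers of absolute value $O(n^3U^4)$. Apart from its recursive call, a round therefore takes $N^{1+o(1)}(\log U)^{O(1)}$ operations.

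After Step 3 every remaining arc satisfies

$$d_e,\ |c_e|\le8nU^2\delta<\beta/n.\tag{3.2}$$

Consider the witness of a selected piece. If it is an arc, (3.2) shows that this arc was simplified during the round. Suppose that it is a cycle and that none of its arcs was simplified. Since Step 1 its linear coefficients have changed only by tensions, so its cost still has absolute value at least $\beta$. This contradicts (3.2). Thus every selected piece contains a simplified arc.

The selected pieces with no selected child are pairwise disjoint. There are at least $s/(1+\log_2N)$ of them, since every selected piece is an ancestor of one or is one itself. There are at most $g^2N$ arcs, and each is simplified at most twice. Hence there are $O(r\log N)$ rounds, and Lemma 2.3 gives the time bound.

A round multiplies a common denominator of the coefficients, and their largest absolute value, by at most $(NU)^{O(1)}$. The same holds when a subproblem is formed. The calls on the recursion stack perform only $m^{o(1)}$ rounds of their own, so all lengths stay polynomial. □

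## 4. Solving the linear cost flow problem

We first remove the capacities in the usual way. Translate so that $l=0$. Replace each arc $e=(i,j)$ by a new node $v_e$ with supply $-u_e$ and two uncapacitated arcs

$$(i,v_e)\ \text{ with cost }f_e,\qquad (j,v_e)\ \text{ with cost }0,\tag{4.1}$$

and add $u_e$ to $b_j$. This preserves planarity and the treewidth bound $k\ge2$.

In the linear case, add $|c_e|$ to the unit costs of both new arcs. The objective changes by a constant, and all costs become nonnegative. Then give every arc an artificial reverse arc whose cost exceeds the sum of all the nonartificial costs. Since the original problem is feasible, no optimal flow uses an artificial arc.

We obtain a *transshipment problem*: minimize $c'x$ subject to $Ax=b$ and $x\ge0$, where $c\ge0$ and the graph is strongly connected. It has an optimal flow for every $b$ with sum zero. Its dual is to maximize $b'\pi$ subject to $A'\pi\le c$. We call the nodes with $b_v\ne0$ *terminals*.

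The following algorithm has an integer parameter $s\ge1$ and applies to any graph. In each round, $n$ and $m$ refer to the current graph.

**Algorithm 2.**

*Step 1.* If there are at most $s$ terminals, find an optimal pair and stop. Otherwise let $S$ consist of $s$ nodes with largest $|b_v|$, and put $\beta=\min_{v\in S}|b_v|$. Obtain $b^1$ by moving all supplies outside $S$ to one node of $S$. Find an optimal flow $x^1$ for $b^1$.

*Step 2.* Put $\delta=\beta/(4nm)$ and $R=6n^2m$. Define

$$\bar x_e=\begin{cases}\delta\lfloor x^1_e/\delta\rfloor,& x^1_e<R\delta,\\ x^1_e,&\text{otherwise.}\end{cases}$$

Round the entries of $(b-A\bar x)/\delta$ down, and adjust one entry to make their sum zero. Call the resulting integer vector $z$. Solve

$$
\begin{aligned}
\text{minimize}\quad&c'y\\
\text{subject to}\quad&Ay=z,\qquad-\min\{R,\bar x_e/\delta\}\le y_e\le R,\quad e\in E,
\end{aligned}\tag{4.2}
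$$

and put $x^2=\bar x+\delta y$.

*Step 3.* Complete $x^2$ to an optimal pair $(x^2,\pi)$ for the supplies $b^2=Ax^2$. Replace $c$ by $c-A'\pi$. Contract all arcs with $x^2_e>n\delta$, adding the supplies of identified nodes and discarding loops. Go to Step 1.

**Proposition 4.1.** *On a transshipment problem with $n$ nodes, Algorithm 2 stops after at most $2n/s+1$ rounds. The sum of the potentials it finds, each extended to be constant on the previously contracted sets, is an optimal potential. The supplies and bounds in (4.2) are integers of polynomial magnitude. If the initial costs are integers not exceeding $C$, all later costs are integers not exceeding $nC$.*

**Proof.** The support of $\bar x$ is contained in that of $x^1$. By complementary slackness, $\bar x$ is optimal for the supplies $A\bar x$. We also have

$$\|b-b^1\|_1\le2n\beta,\qquad\|b^1-A\bar x\|_1\le2m\delta,\qquad\|b-A\bar x-\delta z\|_1\le2n\delta.$$

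Hence $\frac12\|z\|_1\le4n^2m+m+n\le R$. By Lemma 2.1(a), some optimal flow for the supplies $A\bar x+\delta z$ is within $R\delta$ of $\bar x$. Therefore (4.2) is feasible, and $x^2$ is optimal for $b^2=A\bar x+\delta z$. The bounds in (4.2) are integers by the definition of $\bar x$. Only numbers of polynomial magnitude have been rounded.

Since $\|b-b^2\|_1\le2n\delta$, some optimal flow for $b$ is within $n\delta$ of $x^2$. That flow is positive on every contracted arc. Thus the dual constraints of these arcs are tight at every optimal potential for $b$.

After the subtraction in Step 3 these arcs have cost zero. Requiring equal potentials at their ends therefore loses no optimal potential. The restricted dual is exactly the dual of the contracted problem. This proves the assertion about the sum of the potentials.

Every $v\in S$ satisfies $|b^2_v|\ge\beta-2n\delta>mn\delta$, so it meets a contracted arc. The number of nodes therefore drops by at least $s/2$ in every round but the last.

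Finally, shortest path potentials are integer when the costs are. The successive subtractions, viewed on the initial graph, keep all costs nonnegative and preserve the cost of each directed cycle. Every arc lies on a directed cycle of cost at most $nC$. □

**Theorem 4.2.** *On graphs of fixed treewidth, the linear problem (1.1) is solvable by a deterministic strongly polynomial algorithm in $m^{1+o(1)}$ operations.*

**Proof.** Consider a transshipment problem with a frame of size $N$. If $N<r$, use [23]. Otherwise run Algorithm 2 with $s=\lceil N/r\rceil$. Since $n\le gN$, there are $O(r)$ rounds. The frame remains valid under the contractions.

To carry out Step 1, mark one bag for each of the at most $s$ terminals and apply Lemma 2.2. (If there are no terminals, the zero flow is optimal.) Interior nodes have no supply. We may therefore replace each cluster by arcs between its boundary nodes, one for each ordered pair joined by a directed path in the cluster. The cost of such an arc is the length of a shortest such path.

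The result is an equivalent transshipment problem with a frame of size at most $8s$. Solve it recursively, and route the flow on each new arc along the corresponding path. Each cluster needs only a constant number of shortest path computations.

Problem (4.2) is solved by Algorithm 1, on the same frame, in $N^{1+o(1)}$ operations. Its integer optimum is also a rational optimum. Step 3, and the final passage from an optimal potential to an optimal flow, use Fact 2. Lemma 2.3 now gives the time bound.

In all transshipment subproblems the supplies are sums of initial supplies, and the costs are integer combinations of initial costs. By Proposition 4.1, applied after clearing denominators, the costs grow by at most a polynomial factor per level. The numbers formed in Step 2 are discarded after the round. Hence all lengths are polynomial. □

**Remark 4.3.** Parallel arcs do not affect treewidth. Theorem 4.2 therefore covers convex piecewise linear costs, with $m$ counting the linear pieces.

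## 5. Finding rational and discrete solutions for quadratic costs

We follow the scheme of revealing arcs introduced by Végh [28], in the form given by Cui, Li and Miao [7]. Algorithm 3 and Lemma 5.1 are adapted from [7, Section 4], and we include the short proofs for networks. The new point is that every step now takes almost linear time.

After the transformation (4.1), the problem is to minimize $f(x)$ subject to $Ax=b$ and $x\ge0$. Let $m$ be its number of arcs. Fix an optimal pair $(x^*,\pi^*)$ and put $\sigma=\nabla f(x^*)-A'\pi^*$. Then $\sigma\ge0$ and $\sigma'x^*=0$. Whenever $Ax=b$,

$$f(x)-f(x^*)=\sum_ed_e(x_e-x^*_e)^2+\sigma'x.\tag{5.1}$$

We maintain a set $F$ of arcs with $\sigma_e=0$. Let $P_F$ be the problem in which the constraints $x_e\ge0$, $e\in F$, are dropped. By (5.1), $x^*$ is optimal for $P_F$. Moreover, every optimum $z$ of $P_F$ has $z_e=x^*_e$ when $d_e>0$, and $z_e>0$ implies $\sigma_e=0$.

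**Algorithm 3.**

*Step 0.* Put $F=\emptyset$.

*Step 1.* Minimize $\sum_{e\notin F}x_e$ over the feasible set of $P_F$, and let $\alpha$ be the minimum. Fix the flows found outside $F$, and minimize $f$ over the remaining variables subject to $Ax=b$. Call the result $w$.

*Step 2.* Compute

$$\gamma=\max\{-\nabla f(w)'y:\ Ay=0,\ \ y_e\ge0\text{ for }e\notin F,\ \ |y_e|\le1/d_e\text{ if }d_e>0\},$$

and put $\Gamma=\max\{\alpha,\gamma\}$. If $\Gamma=0$, fix $x_e=w_e$ on the arcs with $d_e>0$, solve the remaining linear problem with $x\ge0$, and stop.

*Step 3.* Put $\delta=\Gamma/(16m^3)$. Minimize $f(w+\delta y)$ over integer circulations $y$ such that $\|y\|_\infty\le16m^4$ and $w+\delta y$ is feasible for $P_F$. Add to $F$ every arc with $w_e+\delta y_e>m\delta$. Go to Step 1.

The flow $w$ exists because a convex quadratic that is bounded below on an affine space attains its minimum. For an optimum $z$ of $P_F$, write $\rho(z)=\max_{e\notin F}z_e$, with $\rho(z)=0$ if $F=E$.

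**Lemma 5.1.** (a) *Every optimum $z$ of $P_F$ satisfies $\Gamma\le4m^2\rho(z)$.*

(b) *Some optimum $z$ of $P_F$ satisfies $\|z-w\|_\infty\le m\Gamma$.*

**Proof.** Decompose $z-w$ conformally into at most $m$ terms $\lambda\chi$, where $\lambda>0$ and $\chi$ is a cycle. Let $d(\chi)$ be the sum of $d_e$ over the arcs of $\chi$. Conformality gives

$$(\nabla f(z)-\nabla f(w))'\chi\ge2\lambda\,d(\chi).\tag{5.2}$$

(a) Clearly $\alpha\le m\rho(z)$. If $\chi$ lies in $F$, both gradients are orthogonal to it, so $d(\chi)=0$. The coefficients of the other cycles sum to at most $\sum_{e\notin F}|z_e-w_e|\le2m\rho(z)$. Hence $|z_e-w_e|\le2m\rho(z)$ whenever $d_e>0$.

Every $y$ allowed in Step 2 is a feasible direction at $z$, so $\nabla f(z)'y\ge0$. Therefore

$$-\nabla f(w)'y\le2\sum_ed_e(z_e-w_e)y_e\le4m^2\rho(z).$$

(b) Choose $z$ nearest to $w$ in the 1-norm. It suffices to show that every $\lambda\le\Gamma$. If $\chi_e=-1$ for some $e\notin F$, then $\lambda\le w_e\le\alpha$.

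Otherwise $\chi$ is nonnegative outside $F$. A small move from $z$ along $-\chi$ is feasible, so $\nabla f(z)'\chi\le0$. If $d(\chi)>0$, then $\chi/d(\chi)$ is allowed in Step 2, and (5.2) gives $\gamma\ge2\lambda$. If $d(\chi)=0$, then $f$ is linear along $\chi$. Its slope is zero, because both directions are feasible at $z$. We could then move $z$ nearer to $w$, a contradiction. □

**Theorem 5.2.** *On graphs of fixed treewidth, the rational problem (1.1) is solvable by a deterministic strongly polynomial algorithm in $m^{2+o(1)}$ operations. The same bound holds for the discrete problem if the floor operation is allowed.*

**Proof.** If $\Gamma=0$, then $w$ is optimal for $P_F$ by Lemma 5.1(b). The values fixed in Step 2 are then those of $x^*$, so the output is optimal.

Suppose that $\Gamma>0$. The box in Step 3 has radius $16m^4\delta=m\Gamma$ around $w$, so it contains an optimum of $P_F$. By Lemma 2.1(b), $w+\delta y$ is within $m\delta$ of some optimum $z$ of $P_F$. Every added arc thus has $z_e>0$, and hence $\sigma_e=0$.

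By Lemma 5.1(a), $\rho(z)\ge4m\delta$. So at least one new arc is added, and there are at most $m+1$ rounds.

Step 3 is covered by Theorem 3.3. The linear problems in Steps 1 and 2 are covered by Theorem 4.2, once infinite bounds are removed. To remove them, note that each problem has an optimum in which the arcs that are neither at zero nor at a finite bound form a forest. Its flows have absolute value at most the sum of the absolute values of the supplies and finite bounds.

It remains to compute $w$. Its optimality conditions are $2d_ew_e+c_e=(A'\pi)_e$ for $e\in F$. The arcs of $F$ with $d_e=0$ prescribe potential differences. Contracting them leaves a weighted Laplacian system on a graph of treewidth at most $k$.

Fix one potential in each component, and eliminate the others in an order given by a tree decomposition. This takes $O(m)$ operations. The flows on the contracted arcs are then recovered along a spanning forest.

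Thus a round takes $m^{1+o(1)}$ operations. Only $F$ passes from one round to the next, so all lengths are polynomial.

For the discrete problem we proceed as in [26, Section 2]. Given a rational optimum $x^*$ of (1.1), Lemma 2.1(b) allows us to add the constraints $|x_e-\lfloor x^*_e\rfloor|\le m+1$. Theorem 3.3 then applies with $U=O(m^2)$. □

## 6. Solving the linear cost flow problem on planar graphs

On planar graphs we use Algorithm 2 twice, once on the graph and once on its planar dual. We first need a fast implementation of Step 1. The notation $\tilde O$ hides powers of $\log m$.

**Fact 3** [13, 17, 20]. Let a planar digraph with nonnegative lengths and a parameter $q$, $1\le q\le m$, be given. In $\tilde O(m)$ operations we can partition its arcs into $O(m/q)$ *regions* and build their *dense distance graph*. Each region has $O(q)$ arcs and $O(\sqrt q)$ boundary nodes, that is, nodes shared with other regions. The dense distance graph joins the boundary nodes of each region by arcs whose lengths are the distances within that region.

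Given $p$ further arcs and a potential that makes all reduced lengths nonnegative, a shortest path tree in the union of these arcs and the dense distance graph can be found in $\tilde O(m/\sqrt q+p)$ operations.

This structure was applied to unit capacity flows in [19]. We combine it with a simple variant of Orlin's method [23].

**Lemma 6.1.** *A planar transshipment problem with at most $m$ arcs and at most $s\le m$ terminals is solvable in $\tilde O(m+s\sqrt{ms})$ operations, on numbers of polynomial length.*

**Proof.** Let $H$ be the complete digraph on the terminals, with the distances in $G$ as costs. It suffices to find an optimal potential for $H$. We can extend it to $G$ by $\pi_v=\min_t(\operatorname{dist}(v,t)+\pi_t)$, where $t$ ranges over terminals, and obtain a flow by Fact 2.

We represent $H$ implicitly. Apply Fact 3 with $q=\lceil m/s\rceil$, and add the following arcs to the dense distance graph:

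- If a region has more than $\sqrt q$ terminals off its boundary, add all its arcs.
- In any other region, join each such terminal, in both directions, to the terminals and boundary nodes of the region. Use the distances within the region as lengths.

This adds $O(s\sqrt q)=O(\sqrt{ms})$ arcs and takes $\tilde O(sq)=\tilde O(m)$ operations. The resulting graph preserves the distances between all its nodes. We maintain a feasible potential on it, updated by the distances from each shortest path computation.

A shortest path in $H$ with $O(s)$ extra arcs can then be found in $\tilde O(\sqrt{ms})$ operations, provided the potential is also feasible for the extra arcs. Cutting the computed path at its terminals gives its arcs in $H$ and their costs. We show that $\tilde O(s)$ such computations suffice.

We maintain a forest of arcs of $H$ that are tight at every optimal potential. Each forest arc receives an uncapacitated reverse arc of opposite cost. Call the components of the forest *groups*, and move the total supply of each group to one representative. This does not change the set of optimal potentials. When all group supplies vanish, the current feasible potential is optimal.

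Otherwise let $B$ be the largest absolute group supply, and put $P=4s^2$. Let $t_j$ count the groups with absolute supply at least $BP^{-j}$. Choose the least $j\ge0$ with $t_{j+1}\le2t_j$. Then $j\le\log_2s$. Put $t=t_j$ and $\delta=BP^{-j-1}$.

Round the supplies toward zero to multiples of $\delta$, and restore their sum at a representative of largest absolute supply. The change has 1-norm at most $2s\delta$. At most $2t$ supplies remain nonzero, and in units of $\delta$ they are integers with $O(\log^2s)$ bits.

Solve the rounded problem by capacity scaling [12], starting from the zero flow. For decreasing powers of two $\Delta$, send $\Delta$ units along a shortest residual path as long as some node has excess at least $\Delta$ and another has deficit at least $\Delta$. All flows stay multiples of $\Delta$. A phase ends with total excess less than $2t\Delta$, so each phase has $O(t)$ augmentations.

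After each augmentation, cancel undirected cycles in the support until the support is a forest. It has $O(s)$ arcs beforehand, so this takes $O(s\log s)$ operations with dynamic trees [25]. All these arcs have reduced cost zero. Hence optimality and divisibility by $\Delta$ are preserved. The residual graph thus has only $O(s)$ extra arcs, all with reduced cost zero.

Return to the original units. By Lemma 2.1(a), every arc with final flow greater than $s\delta$ is tight at all optimal potentials for the unrounded supplies. Each of the $t$ largest groups has absolute net outflow at least $(P-2s)\delta>s^2\delta$. The support has fewer than $s$ arcs, so each of these groups is joined to another group by an arc with flow greater than $s\delta$.

Extend the forest by such arcs as far as possible. They are tight at the current potential, which therefore stays feasible. The number of groups drops by at least $t/2$.

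The values of $t$ thus sum to at most $2s$, and there are $O(s\log^2s)$ shortest path computations in all. Supplies remain sums of input supplies, and the potentials can be kept as path lengths. Hence all numbers have polynomial length. □

**Theorem 6.2.** *On planar graphs, the linear problem (1.1) is solvable by a deterministic strongly polynomial algorithm in $m^{17/9+o(1)}$ operations.*

**Proof.** All graphs arising in Algorithm 2 are planar. Suppose that (4.2) can be solved in $Q$ operations. By Proposition 4.1, Lemma 6.1 and Fact 2, the algorithm takes

$$\tilde O\Big(\frac ms\,\big(m+s\sqrt{ms}+Q\big)\Big)\tag{6.1}$$

operations.

First suppose that the costs are integers of polynomial magnitude. They remain so by Proposition 4.1, and Fact 1 gives $Q=m^{1+o(1)}$. With $s=\lceil m^{1/3}\rceil$, the bound (6.1) is $m^{5/3+o(1)}$.

Next consider (4.2) with arbitrary costs. We use the planar duality of [18]. Translate by a feasible integer flow, so that the problem is to minimize $c'y$ over circulations with $l\le y\le u$. Here $l\le0\le u$ are integers of polynomial magnitude.

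Let $A_*$ be the incidence matrix of the planar dual. The circulations are exactly the vectors $y=A_*'\psi$. The problem becomes

$$\text{maximize }(-A_*c)'\psi\quad\text{subject to}\quad l\le A_*'\psi\le u.$$

This is the dual of a transshipment problem on the planar dual, with supplies $-A_*c$. Each dual arc has cost $u_e$ and is accompanied by a reverse arc of cost $-l_e$. These costs are nonnegative integers of polynomial magnitude. The first case therefore gives $Q=m^{5/3+o(1)}$ for arbitrary $c$.

Finally take $s=\lceil m^{7/9}\rceil$ in (6.1). There are $O(m^{2/9})$ rounds, each taking $m^{5/3+o(1)}$ operations. The lengths of the numbers are bounded as in Theorem 4.2. □

## 7. Summary and concluding remarks

On networks of fixed treewidth, a minimum linear cost flow can be found in an almost linear number of operations, although the parametric cost function may have exponentially many pieces. For separable convex quadratic costs and a given supply vector, the $O(m^2)$ bound for two-terminal series-parallel networks extends, up to a factor $m^{o(1)}$, to every fixed treewidth and any number of sources and sinks. On planar networks the linear problem has a subquadratic strongly polynomial algorithm.

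We have not obtained an almost linear strongly polynomial bound for quadratic costs. The proof of Theorem 4.2 describes a subnetwork without supplies by a bounded number of distances, and we know no such description when its arcs have quadratic costs. Whether the exponent in Theorem 5.2 can be lowered is the main question left open.

The constants in our bounds are at least doubly exponential in $k$, because of the mimicking networks in Section 3. It would be useful to have a bound of the form $k^{O(1)}m^{1+o(1)}$. Finally, the exponent $17/9$ comes from balancing two applications of (6.1), and we see no reason for it to be optimal.
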